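# The Price of an Unmeasured Cognitive State in Human-in-the-loop Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a human-in-the-loop queue loses when the operator's cognitive state is not measured. Following Gupta and Srivastava, the state is a random walk on $n+1$ levels that rises during service and falls during rest, at level-independent rates. The mean service time exceeds its interior minimum by the $p$-th power of the distance, up to constants, with $p\ge1$. A slow service therefore does not distinguish boredom from fatigue. We assume that the model is known, that service times are bounded with a law that varies no faster than its mean, and that resting is worthwhile. For a queue that never empties, we determine the order of the optimal loss in long-run reward rate as $n\to\infty$. It is $n^{-p}$ if the state is measured, and $(\log n/n)^{p/(p+1)}$ for the best fixed schedule of tasks and breaks. If only service times are observed, it is $n^{-p/(p+1)}$ for $p\le2$ and $n^{-3p/(2p+5)}$ for $p>2$. Thus, timing the operator gains only a logarithmic factor over a fixed schedule, unless her performance peak is flatter than a parabola.

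## 1. Introduction

Human operators screen luggage, review search imagery and supervise robots, and their speed changes as they work. According to the Yerkes–Dodson law [2], performance is best at an intermediate level of arousal. A decision support system can keep an operator near that level by choosing when she works, how carefully she works, and when she rests.

Gupta and Srivastava [1] formulate this as a fidelity selection problem. Their system reads the cognitive state in real time, for example from EEG or pupillometry. We ask what this measurement is worth. Any such system can record how long each task takes, so timing the operator looks like a free substitute for the sensor. However, a bored operator and a tired operator are both slow, and they need opposite remedies. Moreover, near a smooth peak the service time hardly depends on the state.

We compare systems that measure the state, systems that only time the tasks, and fixed schedules that observe nothing. We use the cognitive dynamics of [1] with $n+1$ levels, so it takes order $n$ tasks to exhaust a rested operator. Our criterion is the long-run reward rate when tasks are always available. We measure the loss against an ideal operator who starts every task in her best state.

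Under the regularity assumptions of Section 5, we make three contributions for large $n$:

1. We determine the optimal loss for all three systems up to constant factors. For a parabolic peak, the losses are $n^{-2}$, $n^{-2/3}$ and $(\log n/n)^{2/3}$, respectively.
2. We show that the parabola is a critical case. Timing improves on a fixed schedule by a logarithmic factor for peaks of order $1\le p\le2$, and by a power of $n$ for $p>2$.
3. We show that the orders for measuring and timing also govern the largest arrival rate that can be sustained without skipping tasks.

Section 2 reviews related work, and Section 3 defines the model. Section 4 gives an example, Section 5 presents the results, and Section 6 concludes. The lemmas are proved in the appendices.

## 2. Related Work

Savla and Frazzoli [3] show that a threshold rule for releasing tasks maximizes the stabilizable arrival rate of a server with a deterministic utilization state. Lin, La and Martins [4] prove a similar result for a Markovian activity state. Gupta and Srivastava [1] add fidelity levels and give conditions for thresholds in the queue length. All these policies read the server's state. In [5], workload is hidden and is estimated with the help of a secondary task, and the resulting partially observed problem is solved numerically and tested with human subjects. In contrast, we bound the performance of every policy that lacks the measurement.

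Following a moving optimum from its output is a classical problem of extremum control [6]. Besbes, Gur and Zeevi [7] and Keskin and Zeevi [8] obtain minimax rates for optimization and pricing under a variation budget. With squared variation $n^{-2}$ per period, the rate of [8] is $n^{-2/3}$ per period, which agrees with our exponent for timing at $p=2$. In those models the decision maker can jump to any operating point. Here the operating point is hidden, moves at bounded speed, and is driven by the service times themselves. The bounded speed produces the exponent $3p/(2p+5)$, and the feedback through service times makes fixed schedules competitive. We are not aware of earlier versions of either result.

Our timing policy uses the two-sided comparison of Kiefer and Wolfowitz [9] and the drift analysis of Hajek [10]. The matching lower bound tests two hypotheses in each block of time, as in [7, 8]. Because our drift is random, we obtain the two hypotheses by reversing part of the operator's own noise.

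## 3. Background and Problem Formulation

### 3.1 Problem Setup

An operator serves homogeneous tasks. At each decision epoch she serves a task with high fidelity ($H$), serves one with normal fidelity ($N$), or rests ($R$). As in the structural analysis of [1], the queue never empties. Corollary 1 restores random arrivals.

We depart from [1] in two ways. First, a rest in [1] ends when the best cognitive state $\mathrm{cog}^*$ is reached, which requires the sensor. We let a rest last one time slot and allow it to be repeated. Second, we use the long-run reward rate, without discounting or holding costs. Skipping only wastes time under this criterion, so we omit it.

### 3.2 Mathematical Modeling

The model has four components. Only the grid depends on $n$, and all model data are known to the system.

**(i) State.** The cognitive state is $\mathrm{cog}\in\{0,1/n,\dots,1\}$, and $\mathrm{cog}^*\in(0,1)$ lies on this grid. We work with the offset $z=n(\mathrm{cog}-\mathrm{cog}^*)\in\{z_-,\dots,z_+\}$.

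**(ii) Sojourn times.** A task started in state $\mathrm{cog}$ with fidelity $a$ lasts $\tau\in\{1,\dots,\bar\tau\}$ slots. Its law $P_a(\cdot\mid\mathrm{cog})$ and mean $\mu_a(\mathrm{cog})$ are defined for all $\mathrm{cog}\in[0,1]$. For a rest, $\tau=1$.

**(iii) Cognitive dynamics.** In each slot of action $a$, an independent step is proposed. It is $+1$ with probability $f_a>0$, $-1$ with probability $b_a>0$, and $0$ otherwise. A step that would leave the grid is suppressed. The drifts satisfy
$$v_a:=f_a-b_a>0\quad(a\in\{H,N\}),\qquad u:=b_R-f_R>0 .$$

**(iv) Rewards.** Action $a$ earns $r_a$, where $r_H,r_N>0$ and $r_R=0$.

Let $a_k$ be the $k$-th action, $\tau_k$ its duration, $t_k$ its starting time, and $Z_k$ the offset at that time. The reward rate of a policy $\pi$ is
$$G(\pi)=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{k:\,t_k<T}r_{a_k}.$$

### 3.3 Information Available to the System

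We consider three classes of policies. Each may use independent randomization and may know the initial state.

- **cog:** the policy observes the entire history, including the cognitive state.
- **time:** the policy observes its past actions and their durations.
- **fixed:** the sequence of actions is chosen in advance, as in "rest five slots after every task".

Let $G_n^I$ be the supremum of $G(\pi)$ over class $I$.

On average, one slot of service at fidelity $a$ takes $v_a/u$ slots of rest to undo. This suggests the benchmark
$$G^\circ=\max_{a\in\{H,N\}}\frac{r_a}{(1+v_a/u)\,\mu_a(\mathrm{cog}^*)}. \tag{1}$$
Let $a^*$ attain the maximum. We call $G^\circ-G_n^I$ the *loss* of class $I$.

## 4. Numerical Illustrations

The transition rates in Table 1 of [1] give $u:v_N:v_H=0.48:0.58:1.08$. Take $\mathrm{cog}^*=0.6$, $r_N=1$, $r_H=2$, and
$$\mu_N=4(1+15x^2),\qquad \mu_H=6(1+15x^2),\qquad x=\mathrm{cog}-0.6 .$$
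Let $\tau-1$ be binomial with $39$ trials.

High fidelity earns more per slot of service. Once recovery time is charged, normal fidelity is better, and $G^\circ=6/53\approx0.113$. An operator who never rests stays near $\mathrm{cog}=1$ and earns at most about $0.098$. This example satisfies the assumptions of Section 5 with $p=2$.

A task started at the peak requires $29/6$ slots of rest on average. Our fixed schedule prescribes slightly more, which keeps the operator a little below the peak. There she corrects herself: if her state falls, her tasks take longer, and the extra work raises it again. Above the peak, the same effect drives her toward exhaustion.

The table evaluates the losses in Theorem 1 for three shapes of the peak.

| Order of the peak | State measured | Tasks timed | Fixed schedule |
|---|---|---|---|
| $p=1$ | $n^{-1}$ | $n^{-1/2}$ | $(\log n/n)^{1/2}$ |
| $p=2$ | $n^{-2}$ | $n^{-2/3}$ | $(\log n/n)^{2/3}$ |
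| $p=4$ | $n^{-4}$ | $n^{-12/13}$ | $(\log n/n)^{4/5}$ |

## 5. Optimal Loss Under Each Information Structure

We assume that the following hold for both $a\in\{H,N\}$, with constants $p\ge1$ and $\alpha_1,\alpha_2,\alpha_3>0$.

**(B1)** The peak has order $p$. That is, $\mu_a$ is absolutely continuous and, for almost every $x$,
$$\alpha_1|x|^{p-1}\le \operatorname{sgn}(x)\,\mu_a'(\mathrm{cog}^*+x)\le\alpha_2|x|^{p-1}.$$

**(B2)** The service time law varies no faster than its mean. That is, for $x,y\in[0,1]$, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}\big(P_a(\cdot\mid x)\,\|\,P_a(\cdot\mid y)\big)\le\alpha_3\,(\mu_a(x)-\mu_a(y))^2 .$$

**(B3)** Resting is worthwhile: $r_a/\mu_a(1)<G^\circ$.

Assumption (B1) quantifies the unimodality used in [1]. Assumption (B2) holds for shifted binomial laws with success probabilities bounded away from $0$ and $1$, and it is needed only in Lemma 3. If (B3) fails, an operator who never rests earns at least $G^\circ$ in the limit.

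Throughout, $n$ is sufficiently large. The positive constants $c,C$ depend only on the model data and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

**Theorem 1 (*Optimal loss*).** *Under (B1)–(B3), for each class $I$ and every initial state, $G^\circ-G_n^I\asymp\delta_n^I$, where*
$$\delta_n^{\rm cog}=n^{-p},\qquad
\delta_n^{\rm time}=\begin{cases}n^{-p/(p+1)},&1\le p\le2,\\ n^{-3p/(2p+5)},&p>2,\end{cases}\qquad
\delta_n^{\rm fixed}=\Big(\frac{\log n}{n}\Big)^{p/(p+1)}.$$

The analysis of timing uses a tracking accuracy $w$, a probing distance $A$, and a probe length $m$:
$$\begin{aligned}
&w=A=n^{p/(p+1)},\quad m=w^2, &&\text{if } p\le2,\\
&w=n^{(2p+2)/(2p+5)},\quad A=m=n^{(2p+4)/(2p+5)}, &&\text{if } p>2 .
\end{aligned}\tag{2}$$
In both cases $(w/n)^p=\delta_n^{\rm time}$, $A=o(n)$, and
$$\sqrt n\le w\le A\le m\le w^2,\qquad mA^p=w^{p+2},\qquad \sqrt m\,A^{p-1}w=n^p. \tag{3}$$

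**Remark 1.** These scales explain the change at $p=2$. The state wanders about $w$ levels in $w^2$ actions. Timing $m$ tasks at distance $A$ from the peak detects this shift when $\sqrt m\,A^{p-1}w$ is of order $n^p$. The cost $m(A/n)^p$ of such a probe is then proportional to $A^{2-p}$. For $p<2$, shallow probes are cheapest. For $p>2$, deeper probes are cheaper until the travel time, of order $A$, is as long as the probe.

We prove Theorem 1 using four lemmas. The first reduces the problem to tracking the peak. Define
$$\ell(z)=\Big(\frac{1+|z|}{n}\Big)^p,\qquad \mathcal L(\pi)=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\,\ell(Z_k).$$

**Lemma 1 (*Loss and tracking error*).** *Under (B1) and (B3), the following hold.*

*(i) Every policy satisfies $G^\circ-G(\pi)\ge c\,\mathcal L(\pi)$.*

*(ii) If $\pi$ uses only $a^*$ and $R$, then for every bounded stopping index $\nu$,*
$$G^\circ\,\mathbb E\,t_\nu-\mathbb E\sum_{k<\nu}r_{a_k}\le C\Big(n+\mathbb E\sum_{k<\nu}\ell(Z_k)\Big). \tag{4}$$
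*In particular, $G^\circ-G(\pi)\le C\mathcal L(\pi)$.*

*Proof.* See Appendix A. □

A *session of size $J$* is a rule that uses only $a^*$ and $R$, and stops after at least $J$ and at most $CJ$ actions.

**Lemma 2 (*Efficient sessions*).** *Under (B1), each class $I$ contains a session, of some size $J=J(n)$, that satisfies from every initial state*
$$n+\mathbb E\sum_{k\in\text{session}}\ell(Z_k)\le CJ\delta_n^I. \tag{5}$$

*Proof.* See Appendix B. □

**Lemma 3 (*Limit of timing*).** *Under (B1) and (B2), every policy of class* time *has $\mathcal L(\pi)\ge c\,\delta_n^{\rm time}$.*

*Proof.* See Appendix C. □

**Lemma 4 (*Limit of fixed schedules*).** *Under (B1), every policy of class* fixed *has $\mathcal L(\pi)\ge c\,\delta_n^{\rm fixed}$.*

*Proof.* See Appendix D. □

*Proof of Theorem 1.* The lower bounds follow from Lemma 1(i), together with Lemma 3, Lemma 4, and the inequality $\ell\ge n^{-p}$. For the upper bounds, repeat the session of Lemma 2. The first $K$ actions lie in the first $\lceil K/J\rceil$ sessions, so $\mathcal L(\pi)\le C\delta_n^I$. Now apply Lemma 1(ii). □

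We next let tasks arrive at an infinite buffer as an independent Poisson process of rate $\lambda$, which the policy also observes. Waiting has the same dynamics as resting, as in [1]. Call $\lambda$ *sustainable* if some policy that never skips a task keeps the expected queue length at time $T$ of order $o(T)$.

**Corollary 1 (*Sustainable arrival rates*).** *Suppose (B1)–(B3) hold with $r_H=r_N=1$. For $I\in\{\mathrm{cog},\mathrm{time}\}$, the supremum $\lambda_n^I$ of the sustainable rates satisfies $G^\circ-\lambda_n^I\asymp\delta_n^I$.*

*Proof.* Regard the arrivals as the policy's randomization. A policy that sustains $\lambda$ is then a policy of class $I$ with $G(\pi)\ge\lambda$. Hence $\lambda_n^I\le G_n^I$.

Conversely, wait until enough tasks are present for any run of the session of Lemma 2, run it, and repeat. If the session lasts $t\ge J$ slots, then (4) and (5) show that it serves at least $(G^\circ-C\delta_n^I)\,\mathbb E\,t$ tasks in expectation. For $\lambda<G^\circ-C\delta_n^I$, the queue therefore has uniformly negative drift over a session.

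Observe the queue at the ends of sessions and waiting slots. For fixed $n$, the drift bound (6) in Appendix B gives these observations a uniformly bounded exponential moment. The maximum of the first $T$ observations thus has expectation $O(\log T)$. The queue at time $T$ exceeds this maximum by at most $CJ$. □

## 6. Conclusions and Future Directions

We determined the order of the optimal loss with a sensor, with timing alone, and with no observations. For a parabolic peak, the sensor reduces the loss by a factor of order $n^{4/3}$ relative to the best use of service times. Timing reduces it only by a factor of order $(\log n)^{2/3}$ relative to a fixed schedule.

The results are asymptotic and do not identify the constants. They also rely on the level-independent transition rates of [1]. A mean-reverting state, as in [3], has its own restoring force, and we expect different orders there. Holding costs and unknown model parameters are further directions.

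## References

[1] P. Gupta and V. Srivastava, "Structural properties of optimal fidelity selection policies for human-in-the-loop queues," *Automatica*, vol. 159, 111388, 2024. arXiv:2201.09990.

[2] R. M. Yerkes and J. D. Dodson, "The relation of strength of stimulus to rapidity of habit-formation," *Journal of Comparative Neurology and Psychology*, vol. 18, pp. 459–482, 1908.

[3] K. Savla and E. Frazzoli, "Maximally stabilizing task release control policy for a dynamical queue," *IEEE Transactions on Automatic Control*, vol. 55, 2010. arXiv:0909.3651.

[4] M. Lin, R. J. La, and N. C. Martins, "Stabilizing a queue subject to action-dependent server performance," arXiv:1903.00135.

[5] P. Gupta and V. Srivastava, "Optimal fidelity selection for human-supervised search," arXiv:2311.06381.

[6] O. L. R. Jacobs and S. M. Langdon, "An optimal extremal control system," *Automatica*, vol. 6, pp. 297–301, 1970.

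[7] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, vol. 63, pp. 1227–1244, 2015.

[8] N. B. Keskin and A. Zeevi, "Chasing demand: Learning and earning in a changing environment," *Mathematics of Operations Research*, vol. 42, pp. 277–307, 2017.

[9] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Annals of Mathematical Statistics*, vol. 23, pp. 462–466, 1952.

[10] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, pp. 502–525, 1982.

[11] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

## Appendix A. Proof of Lemma 1 [*Loss and tracking error*]

In all appendices, put $\phi_a(z)=\mu_a(\mathrm{cog}^*+z/n)-\mu_a(\mathrm{cog}^*)$. By (B1), $\phi_a(z)\asymp|z/n|^p$. Let $\Delta$ be the change of the offset during one action started at $z$, so that $|\Delta|\le\bar\tau$.

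**First statement.** By (B3), we can fix $0<x_1<x_2<1-\mathrm{cog}^*$ such that $r_a<G^\circ\mu_a(\mathrm{cog}^*+x_1)$ for both fidelities. Choose the following constants, in order:

- $j_0\ge1$ with $b_R\,(j_0/(j_0+1))^p>f_R$;
- $\Lambda$ with $\Lambda b_a^{\bar\tau}\ge1+\bar\tau(\bar\tau+j_0)^p$ for both fidelities;
- a sufficiently small $\epsilon>0$.

Define the weights
$$\sigma_j=\begin{cases}\epsilon\Lambda\,(|j|+j_0)^p/n^p,&j<0,\\ \epsilon\,(j+j_0)^p/n^p,&0\le j\le\lfloor x_1n\rfloor,\\ 1,&j\ge\lfloor x_2n\rfloor,\end{cases}$$
and interpolate linearly in the remaining range. On the grid, $c\,\ell(j)\le\sigma_j\le1$. Let $h(j+1)-h(j)=\sigma_j$, and write $\Delta h=h(z+\Delta)-h(z)$. We claim that
$$D(z,a):=G^\circ\,\mathbb E\tau-r_a+\frac{G^\circ}{u}\,\mathbb E[\Delta-\Delta h]\ge c\,\ell(z)$$
for every state and action.

*Rest.* For $z_-<z<z_+$, we have $D=(G^\circ/u)(b_R\sigma_{z-1}-f_R\sigma_z)$. For large $n$, $\sigma_{z-1}/\sigma_z\ge(j_0/(j_0+1))^p$, so $D\ge c\sigma_z$. At the two endpoints $\Delta-\Delta h\ge0$, so $D\ge G^\circ$.

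*Service with $z\le x_1n$.* No upward step is suppressed, so $\mathbb E\Delta\ge v_a\mathbb E\tau$. By (1),
$$D\ge G^\circ\phi_a(z)-(G^\circ/u)\,\mathbb E\,\Delta h .$$
If $z\ne0$, then $|\Delta h|\le C\epsilon|z/n|^p$ for large $n$, with $C$ independent of $\epsilon$. The claim follows for small $\epsilon$. If $z=0$, then $\Delta<0$ with probability at least $b_a^{\bar\tau}$. The claim then follows from
$$\mathbb E\,\Delta h\le\epsilon n^{-p}\big(\bar\tau(\bar\tau+j_0)^p-\Lambda b_a^{\bar\tau}\big)\le-\epsilon n^{-p}.$$

*Service with $z>x_1n$.* Here $G^\circ\mathbb E\tau-r_a\ge c$. If $z>z_+-\bar\tau$, then $\Delta=\Delta h$. Otherwise, $\mathbb E[\Delta-\Delta h]=(1-\sigma_z)v_a\mathbb E\tau+O(1/n)$. In both cases $D\ge c$ for large $n$.

Sum the claim over the actions started before time $T$. The terms $\Delta-\Delta h$ telescope to $O(n)$, and $t_k\le k\bar\tau$. Therefore,
$$G^\circ(T+\bar\tau)-\mathbb E\sum_{t_k<T}r_{a_k}+Cn\ge c\sum_{k<T/\bar\tau}\mathbb E\,\ell(Z_k).$$
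Dividing by $T$ and taking the upper limit proves (i).

**Second statement.** Consider $G^\circ\mathbb E\tau-r_a+(G^\circ/u)\mathbb E\Delta$. At distance at least $\bar\tau$ from the endpoints, it equals $0$ for $R$ and $G^\circ(1+v_{a^*}/u)\phi_{a^*}(z)$ for $a^*$. Near the endpoints it is bounded, while $\ell(z)\ge c$. It is thus always at most $C\ell(z)$, and summing gives (4). For the last assertion, let $\nu$ be the number of actions started before $T$, so that $\nu\le T\le t_\nu$. □

## Appendix B. Proof of Lemma 2 [*Efficient sessions*]

We drop the subscript $a^*$ and use the following one-step form of Hajek's drift bound [10]. Suppose that $X$ is $\mathcal F$-measurable, that $\mathbb E[e^{|X'-X|}\mid\mathcal F]\le C_0$, and that $\mathbb E[X'-X\mid\mathcal F]\le-c_0<0$ whenever $X\ge x_0$. Then
$$\mathbb E[e^{\vartheta X'}\mid\mathcal F]\le\rho\,e^{\vartheta X}+C', \tag{6}$$
where $\vartheta,\rho\in(0,1)$ and $C'$ depend only on $C_0,c_0,x_0$. This follows from $e^{\vartheta y}\le1+\vartheta y+\vartheta^2e^{|y|}$.

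A *reset* consists of $\lceil C_1n\rceil$ rests. Apply (6) to $X=Z-z_-$. If $C_1$ is large, then $\mathbb Ee^{\vartheta X}\le C$ after a reset, whatever the initial state.

### B.1 Measured state

Rest if $Z>0$, and serve otherwise. Applying (6) to $|Z|$ gives $\mathbb Ee^{\vartheta|Z_k|}\le\rho^ke^{\vartheta n}+C$. Hence $\mathbb E\ell(Z_k)\le Cn^{-p}$ for $k\ge Cn$. A session of $J=\lceil n^{p+1}\rceil$ actions satisfies (5).

### B.2 Fixed schedule

For a large constant $\Lambda$, put $W=(\Lambda n^p\log n)^{1/(p+1)}$ and $\theta=(W/n)^p$. Then $\theta W=\Lambda\log n$.

The session consists of a reset followed by $J=n^2$ rounds. A round is one task followed by an independently drawn number of rests. That number has mean
$$s=\frac vu\big(\mu(\mathrm{cog}^*)+\phi(-2W)\big)$$
and takes values in $\{\lfloor s\rfloor,\lceil s\rceil\}$.

The offsets $X_j$ at the starts of rounds form a Markov chain with bounded increments. At $z\le0$ its drift is at least $v(\phi(z)-\phi(-2W))$, with equality away from $z_-$. On $[-W,0]$ the drift is at most $-c\theta$, by (B1). Thus $e^{c'\theta X_j}$ is a supermartingale while the chain is in this interval, for a small $c'$ independent of $\Lambda$.

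Each entry into $[-W,0]$ from below therefore ends above $0$ with probability at most $e^{-c'\theta(W-C)}$. There are at most $n^2$ entries, and the reset leaves the chain below $-W$ except with probability $Ce^{-cn}$. For large $\Lambda$, the chain exceeds $0$ during the session with probability at most $1/n$.

Let $\nu$ be the first round with $X_\nu>0$, or $n^2$ if there is none. Optional stopping gives
$$v\,\mathbb E\sum_{j<\nu}\big(\phi(X_j)-\phi(-2W)\big)\le n .$$
Round $j$ contributes at most $C(\phi(X_j)+n^{-p})$ to $\sum\ell(Z_k)$. The reset and the rounds from $\nu$ onward contribute $O(n)$ in expectation. The total is at most $C(n+n^2\theta)$. Since $\theta\asymp\delta_n^{\rm fixed}$ and $\theta\ge1/n$, (5) holds.

### B.3 Timed tasks

Take $w,A,m$ from (2), and let $\Lambda\ge1$ be a large constant. By (B1), there are $A_+,A_-\in[\Lambda A,C\Lambda A]$ with $\phi(A_+)=\phi(-A_-)$.

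**The session.** The policy maintains an estimate $Y$ of $Z$. It adds $v$ to $Y$ for each slot of service and subtracts $u$ for each rest. To *hold at $y$* means to serve when $Y\le y$ and to rest otherwise. This brings $Y$ within $\bar\tau$ of $y$ in $O(1+|Y-y|)$ actions. Afterward it keeps $Y$ there, with boundedly many consecutive rests.

The session starts with a reset, sets $Y=z_-$, and serves until $Y\ge0$. It then performs $n$ cycles of four steps:

1. Move $Y$ to $A_+$, and hold there for $\lceil m\rceil$ tasks. Let $\Sigma_+$ be their total duration.
2. Do the same at $-A_-$ to obtain $\Sigma_-$.
3. Move $Y$ to $0$, and hold there for $\lceil w^2\rceil$ actions.
4. Add $w$ to $Y$ if $\Sigma_+>\Sigma_-$, and subtract $w$ otherwise.

Since $A=o(w^2)$, a cycle lasts at most $Cw^2$ slots, with $C$ independent of $\Lambda$ for large $n$. The session has size $J=nw^2$. Let $U_j$ be the error $Z-Y$ at the start of cycle $j$.

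**The initial error.** Over any stretch of the session, let $M$ be the martingale that sums the proposed steps minus their means, and let $M^*=\max|M|$. For a stretch of at most $t$ slots, the maximal Azuma inequality gives
$$\mathbb P(M^*\ge x)\le2e^{-cx^2/t}. \tag{7}$$

Let $X=Z-z_-$ after the reset. During the initial climb, and until $z_+$ is reached, at most $M^*$ downward steps are suppressed, because the drift is positive. Hence $|Z-Y|\le X+2M^*$ until then. Reaching $z_+$ requires $X+2M^*\ge cn$. In either case $|U_0|\le C(X+M^*)$. The climb takes $O(n)$ slots and $w\ge\sqrt n$, so $\mathbb Ee^{|U_0|/w}\le C$.

**One cycle.** Put $\eta=\frac14\min\{\mathrm{cog}^*,1-\mathrm{cog}^*\}$, and let $M$ now refer to cycle $j$. Define $\tilde U_{j+1}=U_j+M_{\rm end}\mp w$, with the minus sign if $\Sigma_+>\Sigma_-$. If $|U_j|\le\eta n$ and $M^*\le\eta n$, no step is suppressed and $U_{j+1}=\tilde U_{j+1}$.

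Suppose that $\Lambda w\le U_j\le\eta n$. By (7), $M^*\le\Lambda w/4$ except with probability $C/\Lambda^2$. On this event, the starting offsets $x$ and $y$ of any timed tasks in steps 1 and 2, respectively, satisfy
$$|x-A_+-U_j|\le\Lambda w/2,\qquad |y+A_--U_j|\le\Lambda w/2 .$$
Thus $x':=x-\Lambda w/2$ satisfies $x'\ge A_+$ and $-A_-\le y\le x'$. Unimodality and the choice of $A_\pm$ give $\phi(y)\le\phi(x')$. By (B1) and (3),
$$\phi(x)-\phi(y)\ge\frac{\alpha_1\Lambda wA^{p-1}}{2n^p}=\frac{\alpha_1\Lambda}{2\sqrt m}.$$

The sums of the conditional mean durations in the two steps therefore differ by at least $\alpha_1\Lambda\sqrt m/2$. Each $\Sigma_\pm$ differs from its sum of conditional means by a martingale sum of variance at most $\lceil m\rceil\bar\tau^2$. By Chebyshev's inequality, $\mathbb P(\Sigma_+>\Sigma_-)\ge1-C/\Lambda^2$.

Fix $\Lambda$ so that this probability is at least $3/4$. Then $\tilde U_{j+1}-U_j$ has conditional mean at most $-w/2$. The case $-\eta n\le U_j\le-\Lambda w$ is symmetric. By (7), $|\tilde U_{j+1}-U_j|/w$ always has a bounded conditional exponential moment.

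**All cycles.** Let $\mathcal E_j$ be the event that $|U_i|\le\eta n$ for all $i\le j$ and that $M^*\le\eta n$ in all cycles before $j$. Applying (6) to $\pm U_j/w$ gives
$$\mathbb E[\cosh(\vartheta\tilde U_{j+1}/w);\mathcal E_j]\le\rho\,\mathbb E[\cosh(\vartheta U_j/w);\mathcal E_j]+C .$$
On $\mathcal E_{j+1}\subset\mathcal E_j$ we have $U_{j+1}=\tilde U_{j+1}$. By induction, both expectations are bounded uniformly in $j$. Markov's inequality and (7) then give $\mathbb P(\mathcal E_n^c)\le Cne^{-cn/w}$, which decays faster than any power of $n$.

In a cycle, $|Y|\le CA$ throughout, and $|Y|\le\bar\tau$ for all but $O(m)$ actions. On $\mathcal E_{j+1}$, cycle $j$ therefore contributes at most
$$Cn^{-p}\big[mA^p+w^2(w+|U_j|+M^*)^p\big]$$
to $\sum\ell(Z_k)$. By (3), its expectation on that event is at most $Cw^2(w/n)^p$. The reset, the climb and the event $\mathcal E_n^c$ contribute $O(n)$. Finally, (3) gives $w^{p+2}\ge n^p$, so $n\le J\delta_n^{\rm time}$ and (5) holds. □

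## Appendix C. Proof of Lemma 3 [*Limit of timing*]

Take $w,A,m$ from (2), and put $K=\lceil w^2\rceil$. It suffices to show that every block of $K$ consecutive actions, renumbered from $0$, satisfies
$$\mathbb E\sum_{k<K}|Z_k|^p\ge c\,w^{p+2}. \tag{8}$$

**A symmetric part of the noise.** Let $\beta=\min_a\min\{f_a,b_a\}<1/2$. Let $\kappa_k$ be independent, equal to each of $\pm1$ with probability $\beta$, and equal to $0$ otherwise.

If $\kappa_k\ne0$, use it as the first proposed step of action $k$. Otherwise, let that step be $+1$ or $-1$ with probabilities $(f_a-\beta)/(1-2\beta)$ and $(b_a-\beta)/(1-2\beta)$, and $0$ with the remaining probability. Generate these residual steps, and all later steps of each action, from an independent array of uniform variables indexed by action and slot. This reproduces the model.

Condition on this array, on the policy's randomization, and on the past, including $Z_0$. The actions are now functions of the preceding durations alone. For a given sequence of durations, let $Z$ and $Z'$ be the paths driven by $\kappa$ and $-\kappa$. Let $Q$ and $Q'$ be the corresponding laws of the durations.

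Put $S_k=\sum_{j<k}\kappa_j$. By Donsker's theorem, there are $c_0,C_0>0$ such that
$$\max_{k\le K}|S_k|\le C_0w,\qquad \sum_{k<K}|S_k|^p\ge c_0w^{p+2} \tag{9}$$
with probability at least $1/2$. Fix a sequence $\kappa$ that satisfies (9).

**One of the two paths is costly.** Put $B=w^{(p+2)/(p+1)}$. Then $w\le B\le K$ and $B=o(n)$, and $B=A$ when $p>2$. Let $\epsilon=\min\{c_0,2^{-p-2}/\bar\tau\}$. Let $\nu$ be the first $k<K$ at which
$$|Z_k|>B\qquad\text{or}\qquad\sum_{j\le k}|Z_j|^p>\epsilon w^{p+2},$$
and let $\nu=K$ if there is none.

If some $|Z_k|$ exceeds $B$, then $|Z_j|\ge B/2$ for at least $B/(2\bar\tau)$ indices in the block. Hence $\nu<K$ implies $\sum_{k<K}|Z_k|^p\ge\epsilon w^{p+2}$.

For $k<\nu$, neither path has approached an endpoint, so $Z'_k=Z_k-2S_k$. By convexity, $|Z_k|^p+|Z_k'|^p\ge2|S_k|^p$. Hence $\nu=K$ implies $\sum_{k<K}|Z'_k|^p\ge\epsilon w^{p+2}$.

**The two paths cannot be reliably distinguished.** For $k<\nu$, (B1) and (B2) bound the divergence between the conditional laws of $\tau_k$ by
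$$Cn^{-2p}w^2(|Z_k|+w)^{2p-2}\le Cn^{-2p}w^2A^{p-2}(|Z_k|+w)^p .$$
The inequality uses $|Z_k|+w\ge A$ when $p\le2$, and $|Z_k|+w\le2A$ when $p>2$. Also, $\sum_{k<\nu}(|Z_k|+w)^p\le Cw^{p+2}$.

By the chain rule and (3), the laws of $(\tau_0,\dots,\tau_{\nu-1})$ under $Q$ and $Q'$ have divergence at most
$$Cn^{-2p}A^{p-2}w^{p+4}=Cn^{-2p}mA^{2p-2}w^2=C .$$
The Bretagnolle–Huber inequality [11, Chapter 2] states that $Q(E^c)+Q'(E)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ for every event $E$. Apply it to these stopped laws with $E=\{\nu=K\}$ to obtain
$$\mathbb E_Q\sum_{k<K}|Z_k|^p+\mathbb E_{Q'}\sum_{k<K}|Z'_k|^p\ge c\,w^{p+2}.$$
Both the law of $\kappa$ and condition (9) are invariant under $\kappa\mapsto-\kappa$. Averaging over $\kappa$ and removing the conditioning proves (8). □

## Appendix D. Proof of Lemma 4 [*Limit of fixed schedules*]

We show that a schedule that stays too close to the peak occasionally drives the operator to exhaustion, and that this rare event costs more than the schedule saves.

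Let $\gamma,\epsilon>0$ be small constants. The constants $c,C$ in this appendix do not depend on them. Put
$$W=(\gamma n^p\log n)^{1/(p+1)},\quad \theta=(W/n)^p,\quad K_1=\lceil W/\theta\rceil,\quad K=\lceil K_1\log^2n\rceil .$$
Then $\theta W=\gamma\log n$, $\theta\to0$, and $\sqrt{K_1}=o(W)$.

Fix a deterministic schedule and any initial law, and let $g_k=\mathbb E|Z_k/n|^p$. We show that the following is impossible:
$$\sum_{j<k}g_j\le\epsilon\theta k\qquad\text{for all }1\le k\le K. \tag{10}$$
Given this, the indices can be divided into consecutive intervals of length at most $K$, on each of which $g$ has average greater than $\epsilon\theta$. Hence $\liminf_k k^{-1}\sum_{j<k}g_j\ge\epsilon\theta$. Fatou's lemma extends this bound to randomized schedules, which proves the lemma.

Assume (10), and write the Doob decomposition as
$$Z_{k+1}-Z_k=d_k+\psi_k+\xi_k .$$
Here $d_k=v_a\mu_a(\mathrm{cog}^*)$ for a task of fidelity $a$, and $d_k=-u$ for a rest. The $\xi_k$ are martingale differences with $|\xi_k|\le2\bar\tau$. The remaining drift $\psi_k$ comes from $\phi_a$ and from suppressed steps, and it has two properties:

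- Always, $|\psi_k|\le C|Z_k/n|^p$.
- If $Z_k\le z_+-\bar\tau$, then $\psi_k\ge0$. If in addition action $k$ is a task, then $\psi_k\ge c_1|Z_k/n|^p$ for a constant $c_1>0$.

Put $\Psi_k=\sum_{j<k}\psi_j$, $M_k=\sum_{j<k}\xi_j$, and $y_k=\mathbb EZ_k$. Since the $d_k$ are deterministic, for $k\le K$,
$$Z_k=y_k+(Z_0-y_0)+\Psi_k-\mathbb E\Psi_k+M_k,\qquad|\mathbb E\Psi_k|\le C\epsilon\theta k. \tag{11}$$

**Step 1: many tasks start near the peak.** Call an index $k$ *good* if $g_k\le\theta$. Then $|y_k|\le W$, by Jensen's inequality. By (10), index $0$ is good, and at most $\epsilon k$ of the first $k$ indices are not good.

For $K_1\le k\le K$, choose a good $k'\in[k/2,k)$. Since $W\le\theta k$,
$$\sum_{j<k'}d_j=y_{k'}-y_0-\mathbb E\Psi_{k'}\ge-C\theta k .$$
Each rest contributes $-u$ to this sum, and each task contributes at most $\bar\tau$. As $\theta\to0$, at least $2c_2k$ of the first $k$ actions are tasks, where $c_2=u/(8(\bar\tau+1))$. For $\epsilon\le c_2$, at least $c_2k$ of them are good tasks.

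List the good tasks in $[K_1,K)$ as $i_0<i_1<\cdots$. There are at least $c_2K-K_1$ of them, and
$$i_s\le(K_1+s)/c_2. \tag{12}$$

**Step 2: an upward fluctuation is not too rare.** Let $\mathcal E$ be the event that $|Z_0|\le W$ and
$$M_k\ge5W-\epsilon\theta k\qquad\text{for all }K_1\le k\le K .$$
We claim that $\mathbb P(\mathcal E)\ge c\,n^{-C\gamma}$. By (10), $\mathbb P(|Z_0|\le W)\ge1-\epsilon$. Condition on such a value of $Z_0$.

During any action, the proposed steps are all upward with probability at least $c$, and all downward with probability at least $c$. These outcomes end in different states. Hence the conditional variance of $\xi_k$ is at least $c$.

Let $\mathcal F_k$ be the history up to epoch $k$, and tilt the law by the density
$$\prod_{k<K_1}\frac{e^{\zeta\xi_k}}{\mathbb E[e^{\zeta\xi_k}\mid\mathcal F_k]}\le e^{\zeta M_{K_1}},\qquad\zeta=C_2\theta .$$
Under the tilted law, the conditional mean of $\xi_k$ lies in $[c\zeta,C\zeta]$. Choose $C_2$ so that these means sum to at least $7W$. Since $\sqrt{K_1}=o(W)$, Chebyshev's inequality gives $6W\le M_{K_1}\le CW$ with tilted probability at least $1/2$. The original probability is therefore at least $\frac12e^{-C\theta W}=\frac12n^{-C\gamma}$.

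Now put $\zeta'=\epsilon\theta/(2\bar\tau^2)$. By Hoeffding's lemma,
$$\exp\big(-\zeta'[M_k-M_{K_1}+\epsilon\theta(k-K_1)]\big),\qquad k\ge K_1,$$
is a supermartingale. Given $\mathcal F_{K_1}$, the probability that the bracket ever falls below $-W$ is at most $e^{-\zeta'W}$, which tends to $0$. This proves the claim.

**Step 3: the fluctuation leads to exhaustion.** Suppose that $\mathcal E$ occurs and that $Z_k\le z_+-\bar\tau$ for all $k<K$. Then $\Psi$ is nondecreasing. By (11), (12) and $\theta K_1\le2W$, for small $\epsilon$,
$$Z_{i_s}\ge2W+\Psi_{i_s}-C\epsilon\theta(K_1+s)\ge W+\Psi_{i_s}-\tfrac12c_1\theta s .$$

We show by induction that $\Psi_{i_s}\ge c_1\theta s$. This holds for $s=0$. If it holds for $s$, then $Z_{i_s}\ge W+\Psi_{i_s}/2$. Since $p\ge1$,
$$\Psi_{i_{s+1}}-\Psi_{i_s}\ge c_1(Z_{i_s}/n)^p\ge c_1\theta\Big(1+\frac{\Psi_{i_s}}{2W}\Big).$$
This completes the induction and also gives
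$$Z_{i_s}\ge W\Big(1+\frac{c_1\theta}{2W}\Big)^s .$$
The last index $s$ is at least $c(W/\theta)\log^2n$. For that index the right-hand side exceeds $n$, which is impossible.

Thus, on $\mathcal E$, the offset climbs from at most $W$ to above $z_+-\bar\tau$ before epoch $K$. Its increments are bounded, so $\sum_{k<K}|Z_k/n|^p\ge cn$ on $\mathcal E$. Taking expectations and using (10), we obtain
$$c\,n^{1-C\gamma}\le\sum_{k<K}g_k\le\epsilon\theta K\le CW\log^2n .$$
If $C\gamma<1/(p+1)$, this fails for large $n$. Hence (10) is impossible. □
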